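\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\def\opt{\mathsf{OPT}}
\def\bbE{\mathbb{E}}
\def\env{\mathsf{ENVELOPE}}
\def\res{\mathsf{RESERVE}}
\def\myo{\mathsf{MYOPIC}}
\allowdisplaybreaks

\begin{document}
\title{The Competitive Ratio of Age and Quality of Information Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the age and quality of information (AQI) problem of Rajaraman, Vaze and Reddy, packets with at most $k$ sub-packets arrive online, and a scheduler maximizes concave utility minus convex delay and energy costs. We determine how the optimal competitive ratio grows with $k$, when $k$ is known and these functions are nondecreasing and vanish at zero. For every fixed nonlinear energy function, the ratio is $(\frac14+o(1))\ln k$ for randomized algorithms against an oblivious adversary, and $\Theta(\sqrt k)$ for deterministic algorithms. The upper bounds do not depend on the utility, delay or energy functions. The lower bounds hold even for linear utilities and linear delay costs, so the ratio of $2$ previously claimed for all $k$ is not attainable. The constant $\frac14$ comes from an interval scheduling problem with per-slot rewards and no resumption, whose randomized competitive ratio we show to be exactly $\sum_{j=1}^k(\sqrt j-\sqrt{j-1})^2$.
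\end{abstract}

\section{Introduction}
Consider a transmitter that receives packets over time, each encoded in at most $k$ sub-packets of decreasing importance. Sending more sub-packets improves quality, finishing earlier reduces age, and sending many sub-packets in one slot costs energy. Rajaraman, Vaze and Reddy \cite{rvr} combined these effects in the age and quality of information (AQI) problem. They asked how well an online scheduler can do on worst case inputs, for arbitrary concave utilities and arbitrary convex delay and energy costs.

For $k=1$, AQI is a weighted matching problem between packets and slots, and it has a $2$-competitive algorithm \cite{rvr}. Essentially the same matching problem was studied earlier by Riedel \cite{riedel}. For general $k$, a ratio of $2$ is also claimed in \cite{rvr}, through a reduction to monotone submodular maximization. That reduction is not valid. A packet pays for its delay only once, so its sub-packets are complements (Remark \ref{rem:submod}). We know of no other competitive guarantee for the general problem.

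Results on related problems do not settle the question. Suppose that jobs of length at most $k$ pay only if completed by a deadline. The deterministic ratio is then $\Theta(k/\log k)$ \cite{djt}. For such jobs without slack, that is, for interval scheduling \cite{woeginger}, Canetti and Irani \cite{ci} bound the randomized ratio between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\log k)$. A recent account of this area is \cite{bhm}. On the other hand, constant ratios are possible if all jobs have slack \cite{lucier}, or if partial work is paid and jobs can be resumed freely \cite{chrobak}. AQI pays for partial work, but charges for resumption through the delay cost.

In speed scaling, Pruhs and Stein \cite{ps} maximize income minus energy, and obtain a constant ratio by giving the algorithm extra speed. Logarithmic ratios are also known for jobs with per-unit-time rewards that must be accepted irrevocably \cite{ekbatani}. Our main results use no resource augmentation and allow arbitrary preemption.

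\subsection{Contributions}
All results are for the model of Section \ref{sec:model}. In particular, $k$ is known, the utility, delay and energy functions are nondecreasing and vanish at zero, and the adversary is oblivious.
\begin{itemize}
\item We give a randomized $(\frac14+o(1))\ln k$-competitive algorithm and a deterministic $O(\sqrt k)$-competitive algorithm for the general AQI problem (Theorems \ref{thm:rand} and \ref{thm:det}). Both guarantees depend only on $k$.
\item For every fixed nonlinear energy function, we show that the first bound is optimal including the constant $\frac14$, and that the second is optimal up to a constant factor (Theorem \ref{thm:lower}). Linear utilities and delay costs suffice. With the Shannon energy function, no deterministic algorithm is $2$-competitive once $k\ge5$.
\item We isolate the source of the difficulty in a burst scheduling problem, and find its exact randomized ratio for every $k$ (Theorem \ref{thm:burst}). The optimal algorithm maintains a concave envelope of future rewards and randomizes over its corners.
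\item We show that a deterministic ratio of $4$, independent of $k$, is possible against an offline scheduler that pays twice the delay costs (Proposition \ref{prop:aug}).
\end{itemize}

\section{System Model}\label{sec:model}
Time is slotted and the input is finite. Packet $p$ arrives at the start of slot $A_p$ with $k_p\le k$ sub-packets. On arrival it reveals a concave utility function $D_p$ on $\{0,\dots,k_p\}$ and a convex delay cost $C_p$ on $\{0,1,\dots\}$. Sending $x$ sub-packets in one slot costs energy $g(x)$, where $g$ is convex. All three functions are nondecreasing, and
\[
D_p(0)=C_p(0)=g(0)=0 .
\]
We allow $C_p$ and $g$ to take the value $+\infty$, which models hard deadlines and rate limits, and we assume $g(1)<\infty$. The scheduler knows $k$ and $g$.

For a schedule, let $x_t$ be the number of sub-packets sent in slot $t$, and $\ell_p$ the number sent from packet $p$. If the last of these is sent in slot $d_p$, the delay of $p$ is $\delta_p=d_p-A_p+1$. If $\ell_p=0$, then $\delta_p=0$.

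\begin{problem}[AQI]\label{prob:aqi}
Choose online which sub-packets to send in each slot, so as to maximize
\[
V=\sum_p\big(D_p(\ell_p)-C_p(\delta_p)\big)-\sum_t g(x_t).
\]
\end{problem}

This is Problem 1 of \cite{rvr} with the packet value of their equation (1). Packet weights are absorbed into $D_p$ and $C_p$. An algorithm is $c$-competitive if $\opt\le c\,\bbE[V]$ on every input, where $\opt$ is the optimal offline value.

We will often use the following consequences of the assumptions. For $0\le j\le\ell$ and $0\le j'\le\delta$,
\begin{equation}\label{eq:star}
D_p(j)\ge\frac j\ell D_p(\ell),\qquad C_p(j')\le\frac{j'}\delta C_p(\delta).
\end{equation}

As in \cite{rvr}, we divide slot $t$ into \emph{mini-slots} $e=(t,i)$, $i\ge1$, of cost $\gamma_e=\gamma_i=g(i)-g(i-1)$, with $\gamma_i=\infty$ if $g(i)=\infty$. The $\gamma_i$ are nondecreasing, so any $x$ mini-slots of one slot cost at least $g(x)$ in total. For a set $S$ of at most $k_p$ mini-slots, none earlier than $A_p$, define
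\[
f_p(S)=D_p(|S|)-\sum_{e\in S}\gamma_e ,
\]
and let $\delta_p(S)$ be the delay of $p$ when it is sent on $S$.

\begin{rem}\label{rem:submod}
The objective is not a submodular function of the set of (sub-packet, slot) pairs. Let $D_p$ and $g$ be linear and $C_p$ strictly increasing. The first sub-packet placed in a late slot pays the delay cost, while a second one in that slot does not, so the marginal gain increases. This is the step of \cite[Section IV]{rvr} that fails. Our lower bounds do not contradict the results there for $k=1$, or for objectives that are monotone and submodular.
\end{rem}

\section{Burst Scheduling Problem}
We first study schedules in which a packet starts on arrival and has the channel to itself until it is abandoned.

\begin{problem}[Burst Scheduling]\label{prob:burst}
Offers arrive online, possibly several in one slot. Offer $o$ has an arrival slot $A_o$, an integer length $1\le m_o\le k$ and a rate $\rho_o>0$. At most one offer is held in each slot. The slots in which $o$ is held must form an initial segment of $A_o,\dots,A_o+m_o-1$, and each earns $\rho_o$. The goal is to maximize the total reward.
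\end{problem}

Packets give rise to offers as follows. For $m\ge1$ let
\[
h_p(m)=\max\Big\{D_p\Big(\sum_{j=1}^m x_j\Big)-\sum_{j=1}^m g(x_j)\Big\}-C_p(m),
\]
where the maximum is over nonnegative integers with $\sum_jx_j\le k_p$. Suppose $h_p(m)>0$. Take a maximizer, put $\mu=D_p(\sum_jx_j)/\sum_jx_j$, and order the $x_j$ so that $\mu x_j-g(x_j)$ is nonincreasing. The \emph{burst} $(p,m)$ sends $x_j$ sub-packets of $p$ in slot $A_p+j-1$. If it is stopped after $j$ slots, then by \eqref{eq:star} its value is at least
\[
\sum_{i\le j}\big(\mu x_i-g(x_i)\big)-C_p(j)\ \ge\ \frac jm h_p(m).
\]
It can therefore be treated as an offer of length $m$ and rate $h_p(m)/m$. Different bursts of one packet start in the same slot, so at most one of them is ever held.

For integers $1\le u\le v$ define
\[
\Gamma_{u,v}=1+\sum_{j=u}^{v-1}\big(\sqrt{j+1}-\sqrt j\big)^2,\qquad \Gamma_k=\Gamma_{1,k}.
\]
By the Cauchy--Schwarz inequality, the $j$th term lies between $1/(4j+2)$ and $\int_j^{j+1}\frac{dx}{4x}$. Hence
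\begin{equation}\label{eq:gamma}
\Gamma_{u,v}\le1+\tfrac14\ln(v/u),\qquad \Gamma_k\ge0.89+\tfrac14\ln k .
\end{equation}

Algorithm \ref{alg:env} handles offers of length at most $v$, and drops an offer when fewer than $u$ of its slots remain. It keeps a weight $a_o\ge0$ for each unexpired offer. Let $r_o\ge1$ be the number of remaining slots of $o$, including the current one. The weights define the \emph{profile}
\[
G(j)=\sum_o a_o\min\{j,r_o\},\qquad j=0,1,\dots,
\]
which is nondecreasing and concave. Its drop in slope at $j\ge1$ is
\[
\kappa_G(j):=2G(j)-G(j-1)-G(j+1)=\sum_{o:\,r_o=j}a_o .
\]

\begin{algorithm}[H]
\caption{$\env(u,v)$}\label{alg:env}
\begin{algorithmic}[1]
\For{each slot $t$}
\For{each offer $o$ arriving at $t$}
\State $a_o\gets0$
\If{$G(m_o)<\rho_om_o$}
\State $G'\gets$ the least nondecreasing concave function with $G'\ge G$ and $G'(m_o)\ge\rho_om_o$
\State For each $j\ne m_o$ with $\kappa_G(j)>0$, multiply the weights of offers with $j$ remaining slots by $\kappa_{G'}(j)/\kappa_G(j)$
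\State Give weight $0$ to all other offers with $m_o$ remaining slots, and set $a_o\gets\kappa_{G'}(m_o)$
\EndIf
\EndFor
\State Hold each $o$ with $r_o\ge u$ with probability $a_o/(\rho_o\Gamma_{u,v})$
\EndFor
\end{algorithmic}
\end{algorithm}

Appendix \ref{app:env} shows that these probabilities sum to at most one and can be realized without ever resuming an offer.

\begin{theorem}\label{thm:burst}
For Problem \ref{prob:burst}, $\env(1,k)$ is $\Gamma_k$-competitive, and no randomized algorithm has a smaller ratio. No deterministic algorithm has a ratio below $\sqrt k$. Both lower bounds use only offers with $\rho_o=1/\sqrt{m_o}$.
\end{theorem}

An AQI scheduler has more freedom than a burst scheduler, since it can wait, resume, and send packets in parallel. This freedom is of no use when delay consumes almost all of each packet's surplus of utility over energy.

\begin{theorem}\label{thm:lower}
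Let $g$ be nonlinear, let $i_0$ be the least index with $\gamma_{i_0}<\gamma_{i_0+1}$, and suppose $k'=\lfloor k/i_0\rfloor\ge1$. For Problem \ref{prob:aqi}, every randomized algorithm has ratio at least $\Gamma_{k'}$, and every deterministic algorithm has ratio at least $\sqrt{k'}$. This holds even if all $D_p$ and $C_p$ are linear.
\end{theorem}

For strictly convex $g$, such as the Shannon cost $2^x-1$ or $x^\alpha$ with $\alpha>1$, we have $k'=k$.

\section{General AQI Problem}
In general an optimal schedule is far from a sequence of bursts. We divide its packets into three kinds. \emph{Short} packets finish soon after they arrive. \emph{Loose} packets leave a noticeable part of their time in the system to other packets or to idling. \emph{Dense} packets use nearly all of it. The algorithm does not know the kind of a packet, but there is a policy that competes with each kind.

For dense packets we use bursts. For short packets we use \emph{batches}. A batch at $t$ sends, in slot $t$, $x_p\le k_p$ sub-packets of each packet $p$ that arrives at $t$. Its value is
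\[
\sum_{p:\,x_p>0}\big(D_p(x_p)-C_p(1)\big)-g\Big(\sum_px_p\Big).
\]
The policy $\myo$ sends a batch of maximum value in every slot.

For loose packets we use Algorithm \ref{alg:res}, with parameters $0<\theta<1$ and an integer $s\ge0$. It adapts the price-based greedy algorithm for XOS valuations \cite{dns}. Because of the delay cost, packet values need not be XOS. The discount $\theta$ makes each reservation leave a margin after that cost is paid.

\begin{algorithm}[H]
\caption{$\res(\theta,s)$}\label{alg:res}
\begin{algorithmic}[1]
\State Every mini-slot $e$ starts with price $\pi_e=0$
\For{each slot $t$}
\For{each packet $p$ arriving at $t$}
\State Choose a possibly empty set $S_p$ of at most $k_p$ mini-slots, in slots $t+s$ or later, that maximizes $\theta f_p(S)-C_p(\delta_p(S))-\sum_{e\in S}\pi_e$
\State Give each $e\in S_p$ to $p$, evicting its holder, and set $\pi_e\gets D_p(|S_p|)/|S_p|-\gamma_e$
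\EndFor
\State For each held mini-slot of slot $t$, send one sub-packet of its holder
\EndFor
\end{algorithmic}
\end{algorithm}

The maximum exists, since only finitely many mini-slots have a nonzero price and $C_p$ is nondecreasing.

The randomized algorithm selects one policy at the outset, following the classify-and-randomly-select method \cite{abfr}. Let
\begin{gather*}
R=\max\{8,\lceil(\ln k)^{1/8}\rceil\},\qquad J=\lceil\ln k/\ln R\rceil,\\
c_R=\frac{1+\frac14\ln(2R\ln R)}{(1-3/R)(1-1/\ln R)} .
\end{gather*}
It runs one of the following, with probability proportional to the stated weight.
\begin{enumerate}
\item $\myo$, with weight $8R^2+1$.
\item $\res(1-\frac1{4R^2},0)$, with weight $22R^4$.
\item For each $L=4R^{2+j}$, $0\le j<J$, with weight $c_R$: the policy $\env(\lceil L/(2\ln R)\rceil,RL)$, whose offers are all bursts $(p,m)$ with $L/2\le m\le RL$.
\end{enumerate}

\begin{theorem}\label{thm:rand}
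For Problem \ref{prob:aqi} and every $g$, this algorithm has competitive ratio at most
\[
8R^2+1+22R^4+Jc_R=\big(\tfrac14+o(1)\big)\ln k\quad\text{as }k\to\infty .
\]
\end{theorem}

A deterministic algorithm must combine the three policies in one schedule. Let $s=\lceil\sqrt k\rceil$. We simulate $\res(7/8,s)$ in the background, independently of what is actually sent. Write $b_p=f_p(S_p)$, and let $B_t$ be the final total price of the mini-slots of slot $t$. Reservations are made at least $s$ slots ahead, so $B_t,\dots,B_{t+s-1}$ are known at time $t$.

A \emph{candidate} $K$ at $t$ is either a batch at $t$, which occupies slot $t$, or a burst $(p,s)$ with $A_p=t$, which occupies slots $t,\dots,t+s-1$. Let $\nu(K)$ be its value, which for a burst means $h_p(s)$. Its cost to the background schedule is
\[
q(K)=\sum_{p\text{ sent by }K}b_p+\sum_{t'\text{ occupied by }K}B_{t'} .
\]
Algorithm \ref{alg:det} preempts by a doubling rule, as in \cite{woeginger}.

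\begin{algorithm}[H]
\caption{Deterministic algorithm for Problem \ref{prob:aqi}}\label{alg:det}
\begin{algorithmic}[1]
\For{each slot $t$}
\State Pass the new packets to the simulation
\State $W_t\gets$ the full value $\nu$ of the unfinished burst in progress, or $0$ if there is none
\State $\sigma_t\gets\max\{\nu(K)-2q(K):K\text{ a candidate at }t\}$
\If{$\sigma_t>2W_t$}
\State Abort any burst in progress and start a maximizer
\EndIf
\State If a candidate is in progress, send it. Otherwise send the reservations for slot $t$, omitting packets used by any started candidate
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
For Problem \ref{prob:aqi} and every $g$, Algorithm \ref{alg:det} is $952\lceil\sqrt k\rceil$-competitive.
\end{theorem}

Thus, by \eqref{eq:gamma} and Theorems \ref{thm:lower}--\ref{thm:det}, every fixed nonlinear $g$ has randomized ratio $(\frac14+o(1))\ln k$ and deterministic ratio $\Theta(\sqrt k)$. If $g$ is linear, packets do not interact and waiting does not help, so $\myo$ is optimal.

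\section{Special Cases and Variants of the AQI Problem}
\subsection{Speed Scaling with Multiple Servers}
In the slotted speed scaling model of \cite[Section V-C]{rvr}, server $i$ has a convex energy function $g_i$, and a job may be split among servers. Assume that each $g_i$ satisfies our conditions on $g$. Sorting the marginal costs of all servers gives one equivalent convex function $g$. Theorems \ref{thm:rand} and \ref{thm:det} therefore hold, with no dependence on the number of servers. For $n$ identical servers with strictly convex costs, Theorem \ref{thm:lower} applies with $i_0=n$. These statements concern the value $V$, and not the minimization of flow time plus energy.

\subsection{A Benchmark with Larger Delay Costs}
The hard instances have very small margins over their delay costs. If the benchmark cannot exploit such margins, the dependence on $k$ disappears.

\begin{proposition}\label{prop:aug}
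Let $0<\theta<1$, and let $\opt_\theta$ be the optimal offline value when every $C_p$ is replaced by $C_p/\theta$. On the original input, $\res(\theta,0)$ has value at least $\theta(1-\theta)\opt_\theta$.
\end{proposition}

\section{Conclusions}
With nonlinear energy costs, the AQI problem has no constant competitive ratio. Its ratio is nevertheless bounded in terms of the number of sub-packets alone. We have found the growth rate for deterministic algorithms, and both the growth rate and the leading constant for randomized algorithms. The deterministic leading constant remains open. We have also not treated age costs that couple successive packets of one source, as in \cite[Section V-A]{rvr}.

\appendices
\section{Proof of Theorem \ref{thm:burst}}
The following lemma is proved in Appendix \ref{app:env}.

\begin{lemma}\label{lem:env}
Suppose all offer lengths lie in $[m_0,v]$. Then $\env(u,v)$ is a feasible online algorithm, and its expected reward is at least $(1-\frac{u-1}{m_0})/\Gamma_{u,v}$ times the optimal reward.
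\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:burst}]
The upper bound is Lemma \ref{lem:env} with $u=m_0=1$ and $v=k$.

For the randomized lower bound we use Yao's principle. The input has $T$ consecutive rounds. In the first slot of each round, one offer of length $m$ and rate $1/\sqrt m$ arrives for every $m\le k$. There are no other arrivals. The round lengths are independent copies of $X\in\{1,\dots,k\}$, where
\[
\Pr[X\ge j]=\sqrt j-\sqrt{j-1},\qquad 1\le j\le k .
\]
These numbers start at $1$ and decrease, so they define a distribution. Summing tail probabilities gives
\[
\bbE[\min\{m,X\}]=\sqrt m,\qquad \bbE[\sqrt X]=\Gamma_k .
\]
An offline scheduler holds the offer of length $X$ in each round, and earns $T\Gamma_k$ in expectation.

Now fix a deterministic algorithm. During a round it can hold only the offer, new or old, that it holds in the round's first slot. The length $m$ of that offer is independent of the length $X$ of the round. The reward in the round is at most $\min\{m,X\}/\sqrt m$, which has expectation $1$. After the last round the algorithm earns at most $\sqrt k$. Every randomized algorithm thus has ratio at least $T\Gamma_k/(T+\sqrt k)$, and we let $T\to\infty$.

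For the deterministic bound, let $k\ge2$ and release only the offers of lengths $1$ and $k$. If the algorithm holds the offer of length $1$ in the first slot, let the round last $k$ slots. The algorithm earns $1$ and the adversary earns $\sqrt k$. Otherwise let the round last one slot. The algorithm earns at most $1/\sqrt k$ and the adversary earns $1$. The reward after the last round is again negligible as $T\to\infty$.
\end{proof}

\section{Proof of Lemma \ref{lem:env}}\label{app:env}
\begin{proof}
\emph{The update.} Consider an arrival $o$ with $G(m_o)<\rho_om_o$. A pointwise infimum of nondecreasing concave functions is nondecreasing and concave, so $G'$ exists. The functions $G(j)+\rho_o\min\{j,m_o\}$ and $G'(\min\{j,v\})$ both satisfy the constraints defining $G'$. Hence $G'(0)=0$, and $G'$ is constant from $v$ on. It follows that
\[
G'(i)=\sum_{j=1}^v\kappa_{G'}(j)\min\{i,j\}.
\]

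If $\kappa_{G'}(j)>0$, then slightly lowering $G'(j)$ preserves concavity and monotonicity. By minimality, a constraint must be tight at $j$:
\begin{equation}\label{eq:tight}
\kappa_{G'}(j)>0\ \Longrightarrow\
G'(j)=\begin{cases}G(j),&j\ne m_o,\\ \rho_om_o,&j=m_o.\end{cases}
\end{equation}
Since $G'\ge G$, this gives $\kappa_{G'}(j)\le\kappa_G(j)$ for all $j\ne m_o$. So the updated weights have profile $G'$, and no old weight increases.

\emph{An invariant.} At all times,
\begin{equation}\label{eq:inv}
a_o>0\ \Longrightarrow\ G(r_o)\le\rho_or_o .
\end{equation}
Arrivals preserve this by \eqref{eq:tight}. When a slot ends, each $r_o$ falls by one and the profile becomes $j\mapsto G(j+1)-G(1)$. Concavity gives $G(1)\ge G(r_o)/r_o$, so
\[
G(r_o)-G(1)\le(1-1/r_o)G(r_o)\le\rho_o(r_o-1),
\]
as required.

\emph{Total probability.} We may assume $G\not\equiv0$, so that $G(j)>0$ for $j\ge1$. By \eqref{eq:inv} and $G(v+1)=G(v)$,
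\begin{align*}
\sum_{o:\,r_o\ge u}\frac{a_o}{\rho_o}
&\le\sum_{j=u}^v\frac{j\,\kappa_G(j)}{G(j)}\\
&=2\sum_{j=u}^vj-u\frac{G(u-1)}{G(u)}-v\\
&\quad-\sum_{j=u}^{v-1}\Big(\frac{(j+1)G(j)}{G(j+1)}+\frac{jG(j+1)}{G(j)}\Big).
\end{align*}
By concavity, $uG(u-1)/G(u)\ge u-1$. By the AM--GM inequality, the $j$th term of the last sum is at least $2\sqrt{j(j+1)}$. Also $2\sum_{j=u}^vj=u+v+\sum_{j=u}^{v-1}(2j+1)$. The right side is therefore at most
\[
1+\sum_{j=u}^{v-1}\big(2j+1-2\sqrt{j(j+1)}\big)=\Gamma_{u,v}.
\]

\emph{Feasibility.} We have shown that the prescribed probabilities sum to at most $1$ in every slot, and that the probability of an offer never increases after its arrival slot. Draw one uniform $\omega\in[0,1]$. Let the offers own disjoint subsets of $[0,1]$, chosen independently of $\omega$, whose measures are these probabilities. In each slot, first shrink the sets of old offers, and then give unowned sets to new offers. Hold the offer that owns $\omega$, if any. Each offer is then held on an initial segment of its slots.

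\emph{Reward.} Let $a_o(t)$ and $G_t$ be the weights and the profile after all arrivals of slot $t$, and let $P_t=G_t(1)=\sum_oa_o(t)$. Arrivals only raise the profile, so $G_t(j)\le P_t+G_{t+1}(j-1)$. If $o$ arrives at $t$, then $G_t(m_o)\ge\rho_om_o$. By concavity, for $j\le m_o$,
\[
\rho_oj\le G_t(j)\le P_t+\dots+P_{t+j-1}.
\]
An optimal solution holds offers on disjoint intervals, so its reward is at most $\sum_tP_t=\sum_o\sum_ta_o(t)$.

The algorithm earns $a_o(t)/\Gamma_{u,v}$ in expectation from $o$ in each slot of $o$ except the last $u-1$. Since $a_o(t)$ is nonincreasing, the omitted slots carry at most a fraction $(u-1)/m_0$ of $\sum_ta_o(t)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Choose a finite $\eta$ with $0<\eta\le\gamma_{i_0+1}-\gamma_1$, and let $\tau=\eta/(4\sqrt{k'})$. Take any input of Problem \ref{prob:burst} with lengths at most $k'$ and rates $1/\sqrt m$. Replace each offer of length $m$ by a packet $p$ with $k_p=i_0m$ and
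\[
D_p(\ell)=(\gamma_1+\eta)\ell,\qquad C_p(\delta)=(i_0\eta-\tau\rho_p)\delta,
\]
where $\rho_p=1/\sqrt m$. Sending $i_0$ sub-packets of $p$ in each of its first $j\le m$ slots, with nothing else in these slots, has value $\tau\rho_pj$. So $\opt$ is at least $\tau$ times the optimal burst reward.

Given an AQI algorithm, define a burst algorithm as follows. It holds $p$ in slot $t$ if, in every slot of $[A_p,t]$, the AQI algorithm sends at least $i_0$ sub-packets of $p$ and nothing else. This rule is online and feasible. By Theorem \ref{thm:burst}, it suffices to show that in every run $V$ is at most $\tau$ times its reward.

Let $O_t$ be the set of packets with $\ell_p\ge1$ and $A_p\le t\le d_p$. Then $V=\sum_t\phi_t$, where
\begin{align*}
\phi_t&=(\gamma_1+\eta)x_t-g(x_t)-\sum_{p\in O_t}(i_0\eta-\tau\rho_p)\\
&\le\eta\min\{x_t,i_0\}-\sum_{p\in O_t}(i_0\eta-\tau\rho_p).
\end{align*}
If $O_t=\emptyset$, then $\phi_t=0$. Call $t$ \emph{clean} if $O_t=\{p\}$ for some $p$ and $x_t\ge i_0$. In that case $\phi_t\le\tau\rho_p$. If $|O_t|=1$ and $x_t<i_0$, then $\phi_t\le-\eta+\tau$. If $|O_t|\ge2$, then $\phi_t\le-(i_0\eta/2-\tau)|O_t|$. Since $\tau\le\eta/4$, both of these cases give
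\[
\phi_t\le-\tfrac\eta4|O_t|=-\tau\sqrt{k'}\,|O_t| .
\]

Divide $\phi_t$ equally among the packets of $O_t$. A packet with $k_p=i_0m$ has at most $m$ clean slots, from which it receives at most $\tau\sqrt m\le\tau\sqrt{k'}$. If some slot of $[A_p,d_p]$ is not clean, its total is therefore at most $0$. Otherwise the burst algorithm holds $p$ throughout $[A_p,d_p]$, and the total of $p$ is at most $\tau$ times the reward earned from it.
\end{proof}

\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}
We use the following notation here and in the remaining appendices. Fix an optimal schedule, and let $x_t,\ell_p,d_p,\delta_p$ refer to it. Let $x_{pt}$ be the number of sub-packets of $p$ that it sends in slot $t$. For a packet with $\ell_p\ge1$, define its \emph{window} $I_p=\{A_p,\dots,d_p\}$, its \emph{share} $y_{pt}=x_{pt}/x_t$ of slot $t$ (zero if $x_t=0$), and
\begin{gather*}
n_p=\sum_ty_{pt},\qquad \mu_p=D_p(\ell_p)/\ell_p,\\
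F_p=D_p(\ell_p)-\sum_ty_{pt}g(x_t),\qquad V_p=F_p-C_p(\delta_p).
\end{gather*}
Then $\opt=\sum_pV_p$. To bound $\opt$ from above, we consider only packets with $\ell_p\ge1$ and $V_p>0$ whenever these quantities appear. The shares of a slot sum to at most $1$, and $y_{pt}\le x_{pt}$. So for every set $T$ of slots,
\begin{equation}\label{eq:pack}
n_p\le\min\{\delta_p,k\},\qquad \sum_{p:\,I_p\subseteq T}n_p\le|T| .
\end{equation}

For a run of $\res(\theta,s)$, let $U_p\ge0$ be the maximum attained when $p$ arrives. As before, $b_p=f_p(S_p)$, and $B_t$ is the final total price of slot $t$. Put
\[
N=\sum_tB_t-\sum_pC_p(\delta_p(S_p)),
\]
where the second sum is over all packets of the input. The next four lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:burst}
For every integer $1\le m\le n_p$, we have $h_p(m)\ge(m/n_p)V_p$.
\end{lemma}

\begin{lemma}\label{lem:batch}
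Let $Q$ be a set of packets arriving at $t$. There is a list of at most $1+2\sum_{p\in Q}n_p$ batches at $t$ whose values sum to at least $\sum_{p\in Q}V_p$. They use only packets of $Q$, and packet $p$ occurs in at most $\delta_p$ of them.
\end{lemma}

\begin{lemma}\label{lem:res}
In $\res(\theta,s)$ prices never decrease, $b_p\ge0$, $\sum_tB_t\le\sum_pb_p$, and
\[
N=\sum_pU_p+(1-\theta)\sum_pb_p .
\]
Sending any subset of the final reservations has value at least $N$ minus the total price of the omitted mini-slots.
\end{lemma}

\begin{lemma}\label{lem:loose}
Let $0<\epsilon<1$ and $\theta=1-\epsilon/4$. Call $p$ loose if $\delta_p\ge4(s+1)/\epsilon$ and $n_p\le(1-\epsilon)\delta_p$. Then
\[
\sum_{p\ \mathrm{loose}}V_p\le22N/\epsilon^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
Let $\epsilon=R^{-2}$ and $s=0$. We partition the packets into classes, one for each policy. We show that the total $V_p$ of a class is at most the weight of its policy times the policy's expected value. Summing over classes then gives $\opt\le c\,\bbE[V]$, where $c$ is the sum of the weights.

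\emph{Short packets} have $\delta_p<4R^2$. By \eqref{eq:pack}, those arriving in a given slot have $\sum n_p\le4R^2$. By Lemma \ref{lem:batch}, their total value is at most $8R^2+1$ times that of the best batch in the slot, which $\myo$ sends.

\emph{Loose packets} have total value at most $22R^4N$ by Lemma \ref{lem:loose}, and $\res$ earns at least $N$ by Lemma \ref{lem:res}.

\emph{Dense packets} are the remaining ones. They satisfy $n_p>(1-\epsilon)\delta_p$, and so $4R^2\le\delta_p<2k$. Each therefore has $\delta_p\in[L,RL)$ for exactly one of the $J$ values of $L$. Fix this class.

Each packet of the class has $\delta_p-n_p<\epsilon RL=L/R$. In a slot common to two windows $I_p$ and $I_{p'}$, we have $(1-y_{pt})+(1-y_{p't})\ge1$. Hence
\begin{equation}\label{eq:overlap}
|I_p\cap I_{p'}|\le(\delta_p-n_p)+(\delta_{p'}-n_{p'})<2L/R .
\end{equation}
Let $m_p=\lfloor\delta_p-2L/R\rfloor$. Since $L/R\ge1$ and $R\ge8$,
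\[
L/2\le(1-3/R)\delta_p\le m_p\le n_p\le RL .
\]

The intervals $[A_p,A_p+m_p)$ are pairwise disjoint. Indeed, if $A_p\le A_{p'}<A_p+m_p$, then the two windows share at least $\min\{\delta_{p'},\delta_p-m_p\}\ge2L/R$ slots, contrary to \eqref{eq:overlap}. The bursts $(p,m_p)$ thus form a feasible solution for the offers given to $\env$. By Lemma \ref{lem:burst}, its reward is at least $(1-3/R)\sum V_p$.

Apply Lemma \ref{lem:env} with $m_0=L/2$, $u=\lceil L/(2\ln R)\rceil$ and $v=RL$. We have $(u-1)/m_0\le1/\ln R$, and $\Gamma_{u,v}\le1+\frac14\ln(2R\ln R)$ by \eqref{eq:gamma}. So the expected value of the policy is at least $\sum V_p/c_R$.

Finally, as $k\to\infty$ we have $R\to\infty$, $R^4=O(\sqrt{\ln k})$ and $c_R=(\frac14+o(1))\ln R$. Since $J\le1+\ln k/\ln R$, the sum of the weights is $(\frac14+o(1))\ln k$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:burst}--\ref{lem:loose} and Proposition \ref{prop:aug}}\label{app:lemmas}
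We first show that the shares of a packet can be moved to other slots.

\begin{lemma}\label{lem:move}
Let $\xi_t\in[0,1]$ be supported on finitely many slots $t\ge A_p$, with $n=\sum_t\xi_t\le n_p$. There is a random set $S$ of at most $\ell_p$ mini-slots such that $\Pr[(t,i)\in S]\le\xi_t$ for all $t,i$, and $\bbE[f_p(S)]\ge(n/n_p)F_p$.
\end{lemma}
\begin{proof}
Let $z_i=\sum_{t:\,x_t\ge i}y_{pt}\le n_p$, for $1\le i\le\max_tx_t$. Then
\[
\sum_iz_i=\ell_p,\qquad \sum_i\gamma_iz_i=\sum_ty_{pt}g(x_t).
\]
The numbers $\zeta_{ti}=\xi_tz_i/n_p$ lie in $[0,\xi_t]$ and sum to $(n/n_p)\ell_p\le\ell_p$. The polytope $\{\zeta:0\le\zeta\le1,\ \sum\zeta\le\ell_p\}$ has integral vertices. So some random set $S$ with $|S|\le\ell_p$ has marginals $\zeta$. By \eqref{eq:star}, $f_p(S)\ge\sum_{e\in S}(\mu_p-\gamma_e)$, and the right side has expectation $(n/n_p)F_p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:burst}]
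Apply Lemma \ref{lem:move} with $\xi_t=1$ on the first $m$ slots of $I_p$ and $\xi_t=0$ elsewhere. Some set $S$ in these slots has $f_p(S)\ge(m/n_p)F_p$. Moreover, $C_p(m)\le(m/\delta_p)C_p(\delta_p)\le(m/n_p)C_p(\delta_p)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:batch}]
For each $p\in Q$ and each slot $t'$ with $x_{pt'}>0$, create a piece of size $y_{pt'}$ and worth
\[
\mu_px_{pt'}-y_{pt'}g(x_{t'})-C_p(1).
\]
Packet $p$ has at most $\delta_p$ pieces, and $\delta_pC_p(1)\le C_p(\delta_p)$. Its pieces are therefore worth at least $V_p$ in total.

Pack the pieces into bins of capacity $1$ by first fit. At most one bin is at most half full, so there are at most $1+2\sum_Qn_p$ bins. Turn each bin into the batch that sends the sub-packets of all its pieces.

The value of this batch is at least the worth of the bin. Indeed, it sends at most $\ell_p$ sub-packets of $p$, so it gains utility at least $\mu_p$ for each, and it pays $C_p(1)$ at most once. The sizes in the bin sum to at most $1$ and $g(0)=0$, so Jensen's inequality bounds its energy:
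\[
g\Big(\sum y_{pt'}x_{t'}\Big)\le\sum y_{pt'}g(x_{t'}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:res}]
Let $S_p\ne\emptyset$ and $\mu=D_p(|S_p|)/|S_p|$. Removing $e$ from $S_p$ lowers $f_p$ by at most $\mu-\gamma_e$, and does not raise the delay cost. Optimality of $S_p$ gives $\theta(\mu-\gamma_e)\ge\pi_e$, where $\pi_e$ is the old price. By induction, prices are nonnegative and never decrease.

The new prices on $S_p$ sum to $b_p$, so $b_p\ge0$. The arrival of $p$ raises the total price by
\[
b_p-\sum_{e\in S_p}\pi_e=U_p+(1-\theta)b_p+C_p(\delta_p(S_p)).
\]
The left side is at most $b_p$. Summing over $p$ gives both the bound on $\sum_tB_t$ and the formula for $N$.

Now send any subset of the final reservations. By \eqref{eq:star}, packet $p$ gains utility at least $D_p(|S_p|)/|S_p|$ per sub-packet sent, and its delay is at most $\delta_p(S_p)$. The energy is at most the sum of $\gamma_e$ over the mini-slots used. The value is thus at least the total price of these mini-slots minus $\sum_pC_p(\delta_p(S_p))$.
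\end{proof}

We record one consequence. Suppose that $\xi_t\in[0,1]$ is supported on $[A_p+s,A_p+\delta)$ and sums to $n_p$. Every outcome of the set in Lemma \ref{lem:move} is available to $p$ in $\res(\theta,s)$. Prices never decrease, so its expected price is at most $\sum_t\xi_tB_t$. Therefore
\begin{equation}\label{eq:util}
U_p\ge\theta F_p-C_p(\delta)-\sum_t\xi_tB_t .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:loose}]
For loose $p$, let $\beta_p$ be the least $\beta\ge0$ such that at most $\epsilon\delta_p/2$ slots of $I_p$ have $B_t>\beta$. The interval $[A_p+s,A_p+\lfloor\theta\delta_p\rfloor)$ has at least
\[
\theta\delta_p-1-s\ge(1-\epsilon/2)\delta_p
\]
slots. At least $(1-\epsilon)\delta_p\ge n_p$ of them have $B_t\le\beta_p$. Support $\xi$ on these slots. Since $C_p(\lfloor\theta\delta_p\rfloor)\le\theta C_p(\delta_p)$, inequality \eqref{eq:util} gives
\begin{equation}\label{eq:loose}
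\theta V_p\le U_p+n_p\beta_p .
\end{equation}

We bound $\sum n_p\beta_p$ by the covering argument used for the Hardy--Littlewood maximal inequality. For $\beta\ge0$, let $X_\beta=\{t:B_t>\beta\}$, and let $T_\beta$ be the union of the windows of loose packets with $\beta_p>\beta$. More than a fraction $\epsilon/2$ of each such window lies in $X_\beta$. A minimal subfamily of these windows with union $T_\beta$ covers each slot at most twice. Hence $|T_\beta|\le(4/\epsilon)|X_\beta|$. By \eqref{eq:pack},
\[
\sum_pn_p\beta_p=\int_0^\infty\!\!\sum_{p:\,\beta_p>\beta}\!n_p\,d\beta
\le\int_0^\infty\!|T_\beta|\,d\beta\le\frac4\epsilon\sum_tB_t .
\]
Summing \eqref{eq:loose} and using Lemma \ref{lem:res} with $1-\theta=\epsilon/4$,
\[
\theta\sum_{p\ \mathrm{loose}}V_p\le\sum_pU_p+\frac4\epsilon\sum_pb_p\le\frac{16}{\epsilon^2}N .
\]
The lemma follows because $\theta\ge3/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:aug}]
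Neither Lemma \ref{lem:move} nor \eqref{eq:util} uses optimality of the fixed schedule or the sign of $V_p$. Apply \eqref{eq:util} to every packet sent by a schedule that attains $\opt_\theta$, with $\xi_t=y_{pt}$ and $\delta=\delta_p$. Summing over these packets gives
\[
\theta\,\opt_\theta\le\sum_pU_p+\sum_tB_t\le\frac N{1-\theta}.
\]
The second inequality is from Lemma \ref{lem:res}, which also shows that the algorithm earns at least $N$.
\end{proof}

\section{Proof of Theorem \ref{thm:det}}
\begin{proof}
We use the notation of Appendix \ref{app:rand} for the simulated run of $\res(7/8,s)$. Lemma \ref{lem:res} gives
\begin{equation}\label{eq:eight}
\sum_tB_t\le\sum_pb_p\le8N .
\end{equation}
Let $\nu_t$ be the value of the candidate started at $t$, or $0$ if none is started. Let $Y=\sum_t\nu_t$.

\emph{The value of the algorithm.} Candidates and transmitted reservations use disjoint packets and disjoint slots, so their values add. The omitted reservations have total price at most $\sum q(K)$, summed over the started candidates. A completed candidate earns at least its value. A burst aborted at $t$ earns at least $0$, which is a loss of at most $W_t$. A candidate $K$ started at $t$ satisfies $q(K)+W_t<\nu(K)/2$. By Lemma \ref{lem:res},
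\begin{equation}\label{eq:algvalue}
V\ge N+Y/2 .
\end{equation}

\emph{The value of any candidate.} If a candidate starts at $t$, then $\sigma_t\le\nu_t$. Otherwise $\sigma_t\le2W_t$, and $W_t$ is either $0$ or $\nu_{t'}$ for some $t-s<t'<t$. Every candidate $K$ at $t$ has $\nu(K)\le\sigma_t+2q(K)$, and so
\begin{equation}\label{eq:cand}
\frac{\nu(K)}2\le\sum_{t-s<t'\le t}\!\nu_{t'}+\sum_{t\le t'<t+s}\!B_{t'}+\sum_{p\text{ sent by }K}\!b_p .
\end{equation}

\emph{The optimal value.} Lemma \ref{lem:loose} with $\epsilon=1/2$ bounds the value of the loose packets by $88N$. We cover the value of the other packets by a nonnegative combination of candidates.

Short packets have $\delta_p<8(s+1)\le16s$. For those arriving at $t$, take the batches of Lemma \ref{lem:batch}, each with coefficient $1$. The short packets arriving in any $s$ consecutive slots have their windows within $17s$ slots. By \eqref{eq:pack}, these arrival slots contribute at most $s+34s=35s$ batches. Each packet occurs in at most $16s$ batches.

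Dense packets have $\delta_p\ge8(s+1)$ and $n_p>\delta_p/2>s$. For each, take the burst $(p,s)$ with coefficient $n_p/s\le k/s\le s$. This covers $V_p$ by Lemma \ref{lem:burst}. Since $\delta_p<2k\le2s^2$, the dense packets arriving in any $s$ consecutive slots have their windows within $3s^2$ slots. By \eqref{eq:pack}, their coefficients sum to at most $3s$.

Altogether, the candidates at any $s$ consecutive slots have total coefficient at most $38s$. Those that send a given packet have total coefficient at most $16s$. Summing \eqref{eq:cand} with these coefficients, and using \eqref{eq:eight} and \eqref{eq:algvalue}, gives
\begin{align*}
\opt&\le88N+76sY+76s\sum_tB_t+32s\sum_pb_p\\
&\le952sN+76sY\ \le\ 952s\,V .\qedhere
\end{align*}
\end{proof}

\end{document}
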